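# A SHARP BOUND ON THE VALUE OF POSTPONEMENT IN SEQUENTIAL STOCHASTIC ASSIGNMENT WITH EXPONENTIAL DISCOUNTING

Claude

*Autonomous unpublished manuscript*

In the sequential stochastic assignment problem (SSAP), jobs with i.i.d. nonnegative values arrive one at a time, and matching a job to a resource earns the product of its value and the resource's quality. Feng and Hartman allowed jobs to be held and assigned later, at the cost of exponential discounting. They solved this problem for identical resources and proposed heuristics for unequal ones. We determine how much the option can be worth. For every value distribution with finite mean, every discount rate, every number of jobs and every collection of resources, postponement multiplies the optimal expected profit by at most the Hill–Kertz constant $\beta=1.3414\ldots$. No smaller constant works. As the total discount factor $D$ over the horizon tends to zero, the largest possible relative gain is $(1+o(1))D$. Without discounting, the theorem gives the optimal prophet inequality for the SSAP for every number of jobs, which was previously known for sufficiently many jobs.

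## 1. INTRODUCTION AND MOTIVATION

A decision-maker owns $M$ resources with qualities $p_1\le\cdots\le p_M$ and sees $N$ jobs with i.i.d. values in sequence. In the classical SSAP, each job is assigned or lost when it arrives. The optimal policy then uses a table of thresholds that does not depend on the qualities.

An employer with several positions, or a seller with several houses, can often keep an offer open while waiting for better ones. Feng and Hartman [9] added this option to the SSAP. When rewards are discounted, waiting has a price, and their central question is how much the option gains. They gave conditions under which the gain is positive, showed that it vanishes as $N\to\infty$, and observed gains of a few percent in simulations. With unequal resources the optimal decision depends on the whole queue and on all the qualities, and they found no simple optimal policy.

We answer the worst-case form of this question for their full model. Let $W(\mathbf p)$ and $V(\mathbf p)$ be the optimal expected profits with and without postponement. Let $\theta$ be the discount factor per arrival, and put $D=\theta^N$. For i.i.d. nonnegative values with finite mean, we make three contributions:

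1. We prove that $W(\mathbf p)\le\beta V(\mathbf p)$ for all $M$, $N$, $\mathbf p$ and $\theta$, and that $\beta$ is the best constant for every $M$. Thus the classical threshold policy, which keeps no queue, always earns at least 74.54% of the optimum with postponement.
2. We prove that $V(\mathbf p)\ge(1-D^{1/(1-D)})W(\mathbf p)$ when $\theta<1$. This gives a rate for the limit theorems of [9] that is uniform in the distribution and the resources. The rate is asymptotically exact as $D\to0$.
3. We deduce the same bounds for Poisson arrivals with exponential discounting and a deadline. We also obtain the optimal prophet inequality for the undiscounted SSAP for every $N$.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 treats identical resources and contains the main arguments. Section 5 passes to unequal resources and proves sharpness. Proofs of the lemmas are in the appendices.

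## 2. LITERATURE REVIEW

Derman, Lieberman, & Ross [8] introduced the SSAP and its threshold policy. Albright [1] added random arrival times and discounting. We use his decomposition of unequal resources into nested groups of identical ones. Feng and Hartman [9] introduced postponement. Board and Skrzypacz [4] obtain related cutoff policies for selling identical goods to buyers who can wait.

Without discounting, a decision-maker who may postpone is a prophet, since all decisions can wait until the end. For one resource, Hill and Kertz [10] and Kertz [13] identified the constant $\beta$, and Correa et al. [7] proved the inequality with this constant for every $N$. Brustle, Perez-Salazar, & Verdugo [6] extended it to the undiscounted SSAP for sufficiently large $N$. The guarantee they record for all $N$ is $0.7427$, compared with $1/\beta=0.7454\ldots$. Theirs is the closest earlier result to ours.

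With discounting, the prophet is a much stronger benchmark. Boshuizen [5] showed that the sharp prophet factor for one resource and an infinite horizon is $1+\theta$; see also Kim and Perchet [14]. A comparison with the prophet therefore cannot give a universal constant below 2. Assaf and Samuel-Cahn [2] and Benomar, Baudry, & Perchet [3] compare rules having partial recall with a prophet. Our comparison is between two online decision-makers.

For six or more identical resources we use the prophet inequalities of Jiang, Ma, & Zhang [12]. The remaining cases need arguments that account for the cost of waiting. Two of our tools have precedents. The potential in Section 4.2 has the form of the infinite-horizon value function in [9, Corollary 4.2.1], which we use with finite-horizon thresholds. Prescribing acceptance probabilities in place of thresholds, as in Section 4.3, is standard in prophet inequalities [7, 14, 15].

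## 3. ASSUMPTIONS AND MODEL DEFINITIONS

We make the following assumptions:

1. The values $X_1,\ldots,X_N$ are i.i.d. copies of a nonnegative variable $X$ with known distribution function $F$ and finite mean.
2. The qualities satisfy $0\le p_1\le\cdots\le p_M$. Each job and each resource is used at most once.
3. Round $i$ begins when $X_i$ is revealed. Assigning a job of value $x$ to a resource of quality $p$ in round $i$ earns $\theta^ipx$, where $0<\theta\le1$.

For Poisson arrivals at rate $\lambda$ and discount rate $\gamma$, this is the dynamic program of [9, Eq. (2)], with $\theta=\lambda/(\lambda+\gamma)$.

### 3.1. Policies and Expected Profits

A policy with postponement may assign any number of revealed, unassigned jobs in each round. An immediate policy may assign job $i$ only in round $i$. Their optimal expected profits are $W(\mathbf p)$ and $V(\mathbf p)$, respectively. For $m$ resources of quality one, we write $W_m$ and $V_m$.

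These quantities are continuous in $\theta$, so the proofs assume $\theta<1$. Put

$$D=\theta^N,\qquad \mu=\sum_{i=1}^N\theta^{i-1},\qquad Q(c)=E(X-c)^+.$$

Let $z$ be the unique solution of $\theta Q(z)=(1-\theta)z$. Then

$$\theta Q(c)\ge(1-\theta)c\quad\text{if and only if}\quad c\le z.\tag{1}$$

### 3.2. Thresholds Without Postponement

Set $w_{0,n}=\infty$. For $m\ge1$, set $w_{m,0}=0$ and

$$w_{m,n+1}=\theta E\min\{\max(X,w_{m,n}),\,w_{m-1,n}\},\qquad A_{m,n}=\sum_{j=1}^m w_{j,n},$$

with $A_{0,n}=0$. The following facts are classical [1, 8].

**LEMMA 3.1:** *For $m\ge1$, the threshold $w_{m,n}$ lies in $[0,z]$, is nonincreasing in $m$, and is nondecreasing in $n$. Moreover,*

$$A_{m,n+1}=\theta\,[A_{m,n}+Q(w_{m,n})],\qquad V_m=A_{m,N}.\tag{2}$$

*With $m$ identical resources free and $n$ jobs to follow, an optimal immediate policy accepts the current job exactly when its value exceeds $w_{m,n}$.*

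PROOF: See Appendix A. ■

### 3.3. Results Used from the Literature

Let $\beta>1$ solve

$$\int_0^1\frac{dy}{y-y\ln y+\beta-1}=1.$$

Then $1/\beta=0.7454\ldots$. We write $\alpha=0.7455$, so that $\alpha>1/\beta$.

**(F1)** [7, 10, 13]. For every $N$ and all i.i.d. nonnegative integrable $Y_1,\ldots,Y_N$, we have $E\max_iY_i\le\beta\sup_\tau EY_\tau$, where $\tau$ ranges over stopping times. No smaller constant works for all $N$ and all distributions on $[0,1]$.

**(F2)** [12, Table 1]. For independent nonnegative integrable $Y_1,\ldots,Y_N$, let

$$\mathrm{LP}_k=\sup\Big\{\sum_iE[Y_ix_i(Y_i)]:\ 0\le x_i\le1,\ \sum_iEx_i(Y_i)\le k\Big\}.$$

This bounds the expected sum of the $k$ largest variables. Some immediate rule selects at most $k$ variables and earns at least $\rho_k\mathrm{LP}_k$ in expectation. To four decimals,

$$(\rho_1,\ldots,\rho_8)=(0.5,\ 0.6148,\ 0.6741,\ 0.7120,\ 0.7389,\ 0.7593,\ 0.7754,\ 0.7887).$$

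**(F3)** [11]. Among sums of $n$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of every concave function. In particular, $E\min\{\mathrm{Bin}(n,y/n),2\}$ is nonincreasing in the integer $n\ge y$.

## 4. HOMOGENEOUS RESOURCES

We first reduce the problem with one resource to (F1). We then bound the gain for every $m$ in terms of $D$. This bound suffices when $D\le1/2$, and Section 4.3 treats $m\ge2$ when $D>1/2$.

### 4.1. Case 1: $m=1$

Let $\tilde X$ equal $z$ with probability $1-\theta$, and equal $\min(X,z)$ otherwise, the choice being independent of $X$. Let $\tilde X_1,\ldots,\tilde X_N$ be independent copies.

**THEOREM 4.1:** *We have $W_1=E\max_i\tilde X_i$ and $V_1=\sup_\tau E\tilde X_\tau$. Hence $W_1\le\beta V_1$.*

PROOF: Suppose that $g(y)=y$ for $y\ge z$. Since $\theta Q(z)=(1-\theta)z$, every $x\le z$ satisfies

$$\theta Eg(\max(x,X))=\theta Eg(\max(x,\min(X,z)))+\theta Q(z)=Eg(\max(x,\tilde X)).\tag{3}$$

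Taking $g$ to be the identity gives $w_{1,n+1}=E\max(w_{1,n},\tilde X)$. This is the recursion for the undiscounted stopping value of the $\tilde X_i$.

With postponement, let $g_n(x)$ be the value of holding a job worth $x$ when $n$ jobs remain. Then $g_0(x)=x$ and

$$g_{n+1}(x)=\max\{x,\ \theta Eg_n(\max(x,X))\}.$$

Induction gives $g_n(x)=E\max(x,\tilde X_1,\ldots,\tilde X_n)$, using (1) for $x\ge z$ and (3) for $x<z$. Finally, $W_1=g_N(0)$, and (F1) applies. ■

### 4.2. A Bound in Terms of the Total Discount

The next proof bounds the profit with postponement by the immediate profit at *each* shorter horizon, plus a multiple of its next increment. These bounds force the immediate profit to grow at a definite rate.

**THEOREM 4.2:** *For every $m$ and every $\theta<1$,*

$$V_m\ge\big[1-(1-1/\mu)^N\big]W_m\ge\big(1-D^{1/(1-D)}\big)W_m.$$

PROOF: Fix $n$ and put $f=A_{m,n+1}-A_{m,n}$. By Lemma 3.1,

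$$0\le A_{j,n+1}-A_{j,n}\le f\qquad(0\le j\le m).$$

Consider a state with $j$ free resources and a multiset $B$ of queued values. Let $\Phi(j,B)$ be the sum of the $j$ largest elements of the multiset $B\cup\{w_{1,n},\ldots,w_{j,n}\}$, with $\Phi(0,B)=0$. Assigning a queued job $x$ cannot increase the sum of reward and potential, because

$$x+\Phi(j-1,B\setminus\{x\})\le\Phi(j,B).$$

If $j\ge1$, an arrival increases $\Phi$ by $(X-c)^+$, where $c$ is the smallest of the $j$ elements counted in $\Phi$. We have $c\ge w_{j,n}$ and $\Phi(j,B)\ge A_{j,n}$. Hence, by (2),

$$\theta E\Phi(j,B\cup\{X\})-\Phi(j,B)\le\theta Q(w_{j,n})-(1-\theta)A_{j,n}=A_{j,n+1}-A_{j,n}\le f.$$

The left side is also at most $f$ when $j=0$.

Now follow any policy with postponement. Let $R_i$ be its undiscounted reward in round $i$, and let $\Phi_i$ be the potential at the end of that round. The preceding inequalities give

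$$\theta E(R_{i+1}+\Phi_{i+1})\le E\Phi_i+f.$$

Multiply by $\theta^i$ and sum over $0\le i<N$. Since $\Phi_0=A_{m,n}$ and $\Phi_N\ge0$,

$$W_m\le A_{m,n}+\mu\,(A_{m,n+1}-A_{m,n}).\tag{4}$$

This holds for every $n$, and it rearranges to

$$W_m-A_{m,n+1}\le(1-1/\mu)(W_m-A_{m,n}).$$

Iterating from $A_{m,0}=0$ proves the first inequality. The second follows from Bernoulli's inequality, which gives

$$1-\frac1\mu=1-\frac{1-\theta}{1-D}\le\theta^{1/(1-D)}.\qquad■$$

The function $D^{1/(1-D)}$ is increasing on $(0,1)$. Therefore

$$V_m\ge\tfrac34W_m\qquad\text{whenever }D\le\tfrac12.\tag{5}$$

### 4.3. Case 2: $m\ge2$

In the three lemmas below, assume $D>1/2$ and $N>m\ge2$. Put

$$\bar W=W_m/\theta,\qquad \bar V=V_m/\theta,\qquad s=1-\theta^{N-1}\in(0,\tfrac12).$$

After this division, round $i$ has weight $\theta^{i-1}$. Let $\zeta\in\{1,\ldots,N\}$ be an independent random horizon with $P(\zeta\ge i)=\theta^{i-1}$ for $i\le N$. Its mean is $\mu$.

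**LEMMA 4.1:** *The random horizon satisfies*

$$\frac\mu N\ge0.72,\qquad 2-s\le\frac{25}{12}\,\frac\mu N,\qquad \operatorname{Var}(\zeta/\mu)\le0.463\,s.$$

PROOF: See Appendix B. ■

Define

$$C(u)=E\min\{\mathrm{Bin}(\zeta,u),m\}\quad(0\le u\le1),\qquad \Gamma(u)=\min_{0\le c\le z}\{Q(c)+uc\}\quad(u\ge0).$$

The function $\Gamma$ is nonnegative and nondecreasing, and $\Gamma(2u)\le2\Gamma(u)$. It serves as the reward per round from accepting jobs at rate $u$.

**LEMMA 4.2:** *For $0\le c_0\le c_1\le z$,*

$$\bar W\le(m-s)c_0+\int_{c_0}^{c_1}C(1-F(x))\,dx+\mu Q(c_1).\tag{6}$$

*In particular,*

$$\bar W\le\mu\,\Gamma\big((m-s)/\mu\big).\tag{7}$$

PROOF: See Appendix C. ■

The term $m-s$ reflects a restriction that the prophet does not face. To benefit from late arrivals, a policy must keep a resource free, and the eventual reward from that resource is discounted.

**LEMMA 4.3:** *(a) For $0<u\le1$, we have $\bar V\ge\Gamma(u)C(u)/u$.*

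*(b) Let $J_t$, $0\le t\le N$, be a pure death process independent of $\zeta$. It starts at $m$ and moves from $j\ge1$ to $j-1$ at a bounded, piecewise constant rate $u(t,j)$. Then*

$$\bar V\ge E\int_0^\zeta\Gamma(u(t,J_t))\,\mathbf 1\{J_t>0\}\,dt.$$

PROOF: See Appendix D. ■

**THEOREM 4.3:** *For every $m\ge2$, every $N$ and every $\theta\in(0,1]$, we have $V_m\ge\alpha W_m$, where $\alpha=0.7455$.*

PROOF: If $N\le m$, accepting every job on arrival is optimal in both problems. If $D\le1/2$, use (5). We may therefore assume the hypotheses of the three lemmas.

*Six or more resources.* Apply (F2) to $Y_i=\theta^iX_i$. A job never earns more than its value discounted to its arrival, so $W_m\le\mathrm{LP}_m$. This settles $m=6,7,8$.

For larger $m$, split the resources into groups of eight and at most one group of size $b\le7$. Route each job independently to one group, choosing a group of size $k$ with probability $k/m$. Such a group has LP value at least $(k/m)\mathrm{LP}_m$, so it can earn at least $(k/m)\rho_k\mathrm{LP}_m$. Since

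$$8(\rho_8-\alpha)>0.34\qquad\text{and}\qquad b(\alpha-\rho_b)<0.27\quad(1\le b\le7),$$

the groups together earn at least $\alpha\mathrm{LP}_m$.

*Three, four or five resources.* Let $r_m(y)=E\min\{\mathrm{Poisson}(y),m\}$. Apply Lemma 4.3(b) with the constant rate $u=(m-s)/\mu$. The expected time before $\zeta$ during which $J_t>0$ is $Er_m(u\zeta)/u$. By (7), it suffices to prove

$$Er_m\big((m-s)\zeta/\mu\big)\ge\alpha(m-s).\tag{8}$$

We have $r_m''(y)=-P(\mathrm{Poisson}(y)=m-1)\ge-b_m$, where

$$b_m=e^{-(m-1)}(m-1)^{m-1}/(m-1)!.$$

By Taylor's formula and Lemma 4.1, the left side of (8) is at least

$$r_m(m-s)-0.2315\,b_m\,s(m-s)^2.$$

The function $s(m-s)^2$ is concave on $[0,1/2]$, so it lies below its tangent $T_m(s)$ at $s=1/2$. This tangent has

$$T_m(0)=\tfrac12(m-\tfrac12),\qquad T_m(\tfrac12)=\tfrac12(m-\tfrac12)^2.$$

Thus (8) follows if the concave function $G_m(s)=r_m(m-s)-\alpha(m-s)$ dominates the affine function $H_m(s)=0.2315\,b_mT_m(s)$ on $[0,1/2]$. Only the endpoints need checking. Table 1 does so, using

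$$r_m(y)=m-e^{-y}\sum_{j<m}(m-j)y^j/j!.$$

TABLE 1. Endpoint Values, with $G_m$ Rounded Down and $H_m$ Rounded Up

| $m$ | $G_m(0)$ | $H_m(0)$ | $G_m(1/2)$ | $H_m(1/2)$ |
|---|---|---|---|---|
| 3 | 0.091 | 0.079 | 0.223 | 0.196 |
| 4 | 0.236 | 0.091 | 0.367 | 0.318 |
| 5 | 0.395 | 0.102 | 0.525 | 0.458 |

*Two resources and $N\le8$.* Write $h_n(u)=E\min\{\mathrm{Bin}(n,u),2\}$. This sequence is concave in $n$, because its increments are $uP(\mathrm{Bin}(n,u)\le1)$. Since $h_0=0$, it follows that $C(u)\ge(\mu/N)h_N(u)$.

Take $u=25/(12N)$, which is less than one. Lemma 4.1 and (7) give $\bar W\le\mu\Gamma(u)$. By Lemma 4.3(a) and (F3),

$$\bar V\ge\tfrac{12}{25}\,h_N(u)\,\mu\Gamma(u)\ge\tfrac{12}{25}\,h_8(25/96)\,\bar W.$$

Here $h_8(25/96)=2-\tfrac{57}{16}(71/96)^7>1.568$, so $\bar V\ge0.752\,\bar W$.

*Two resources and $N\ge9$.* In this case we use two acceptance rates. We first show that

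$$C(u)\le\tfrac3{10}+\tfrac23\mu u\qquad(0\le u\le1).\tag{9}$$

Consider the concave function

$$\varphi(y)=h_6(y/6)-\tfrac23y=2-(1-y/6)^5(2+\tfrac23y)-\tfrac23y,\qquad 0\le y\le6.$$

It satisfies $\varphi(1.4)<0.29$ and $0<\varphi'(1.4)<0.002$, so $\varphi<0.3$ throughout. By (F3), $h_n(u)\le\frac3{10}+\frac23nu$ whenever $n\ge6$ and $nu\le6$. The same inequality is trivial for $nu>6$. Lemma 4.1 gives $\mu>6$. Jensen's inequality, applied to the linear interpolation of $n\mapsto h_n(u)$, now proves (9).

Put $\Gamma_1=\Gamma(5/(4N))$ and $\Gamma_2=\Gamma(5/(2N))$. Let $c_1$ attain the minimum defining $\Gamma_1$, and let $c_0$ attain the minimum defining $\Gamma_2$. Adding the two optimality inequalities shows that $c_0\le c_1$. Substitute (9) in (6). Lemma 4.1 gives $\frac3{10}\le\frac{5\mu}{12N}$ and $2-s\le\frac{25\mu}{12N}$, so

$$\begin{aligned}
\bar W&\le\mu\Big[\frac{25c_0}{12N}+\frac{5(c_1-c_0)}{12N}+\frac23\big(Q(c_0)-Q(c_1)\big)+Q(c_1)\Big]\\
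&=\frac\mu3\,(\Gamma_1+2\Gamma_2).
\end{aligned}\tag{10}$$

For the lower bound, rescale time to $y=t/N$. On this scale, let the death rate be $5/4$ when one resource remains and $y\le2/3$. Let it be $5/2$ in all other cases with a resource remaining. Write $\ell_1(y)$ and $\ell_2(y)$ for the expected times spent at these two rates by time $y$, and put

$$L=\ell_1+\ell_2,\qquad K=\tfrac54\ell_1+\tfrac52\ell_2.$$

Thus $K(y)$ is the expected number of deaths by time $y$.

Until time $2/3$, the two resources behave as independent units, each dying at rate $5/4$. With $\eta=e^{-5/6}$, we obtain

$$\begin{aligned}
K(2/3)&=2(1-\eta)>1.13,\\
K(1)&=2-2\eta^2-\tfrac56\eta^3>1.5538,\\
L(1)&=\tfrac85(1-\eta)-\tfrac25(1-\eta^2)+\tfrac25\big(K(1)-K(2/3)\big)>0.749.
\end{aligned}$$

The function $L$ is concave on $[0,1]$. The function $K$ is concave on each of $[0,2/3]$ and $[2/3,1]$. Both vanish at zero, and $25\alpha/12<1.5532$. Consequently

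$$L(y)\ge\alpha y,\qquad K(y)\ge\tfrac{25}{12}\alpha y\qquad(0\le y\le1).$$

Since $\Gamma_1\le\Gamma_2\le2\Gamma_1$,

$$\Gamma_1\ell_1(y)+\Gamma_2\ell_2(y)=(2\Gamma_1-\Gamma_2)L(y)+\tfrac45(\Gamma_2-\Gamma_1)K(y)\ge\frac{\alpha y}{3}(\Gamma_1+2\Gamma_2).$$

Set $y=\zeta/N$, take expectations and multiply by $N$. Lemma 4.3(b) and (10) give $\bar V\ge\alpha\bar W$. ■

## 5. HETEROGENEOUS RESOURCES

With postponement, the optimal policies for different numbers of identical resources may conflict: one may assign a job that another would hold. Such conflicts can only lower $W(\mathbf p)$. The optimal immediate policies, in contrast, can all be run at once.

### 5.1. The Benefit of Postponement

**THEOREM 5.1:** *Under the assumptions of Section 3,*

$$W(\mathbf p)\le\beta\,V(\mathbf p).$$

*If $\theta<1$, then also*

$$W(\mathbf p)\le\frac{V(\mathbf p)}{1-D^{1/(1-D)}}.$$

PROOF: Put $p_0=0$ and $\pi_m=p_{M-m+1}-p_{M-m}\ge0$. For any policy, let $S_m$ be the discounted sum of the job values assigned to the $m$ best resources. The policy's profit is $\sum_m\pi_mS_m$. Its restriction to those $m$ resources is feasible for the homogeneous problem, so

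$$W(\mathbf p)\le\sum_{m=1}^M\pi_mW_m.$$

Now consider the following immediate policy. When a job of value $x$ arrives with $n$ jobs to follow, find the least $j$ such that $x>w_{j,n}$. Assign the job to the $j$th best free resource. Reject it if there is no such index or no such resource.

Suppose that $r\ge1$ of the $m$ best resources are free. They are then the $r$ best free resources, and one of them receives the job exactly when $x>w_{r,n}$. By Lemma 3.1, $ES_m=V_m$ for every $m$ simultaneously. Hence

$$V(\mathbf p)\ge\sum_{m=1}^M\pi_mV_m.$$

Apply Theorems 4.1 and 4.3 term by term for the first assertion, and Theorem 4.2 for the second. ■

For example, the relative gain is at most 18.7% when $D=1/4$, 8.4% when $D=1/10$, and 0.97% when $D=1/100$.

**COROLLARY 5.1.1:** *Without discounting, for every $M$, $N$, $\mathbf p$ and $F$ as in Section 3, the classical threshold policy earns at least $1/\beta$ times the expected profit of the best assignment in hindsight.*

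PROOF: When $\theta=1$, it is optimal to postpone every decision until round $N$. ■

**COROLLARY 5.1.2:** *Suppose instead that jobs with i.i.d. nonnegative integrable values arrive in a homogeneous Poisson process on $[0,T]$, assignments must be made by time $T$, and rewards are discounted by $e^{-\gamma t}$. Then the first bound of Theorem 5.1 holds. If $\gamma>0$, the second holds with $D=e^{-\gamma T}$.*

PROOF: Divide $[0,T]$ into $N$ equal slots. Keep the first job of each slot, and give an empty slot value zero. This is an instance of Section 3 with $\theta=e^{-\gamma T/N}$. Its immediate threshold policy can be run in continuous time and earns at least as much there.

Conversely, a continuous-time policy with postponement can be simulated on the retained jobs, with each assignment moved to the end of its slot. When no slot contains two jobs, the simulation earns at least $\theta$ times the original profit. The complementary event has probability $O(1/N)$. Profit is bounded by the integrable variable $p_M\sum_iX_i$, where the sum is over all arrivals. Let $N\to\infty$. ■

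### 5.2. Sharpness

Let $c_M(D)$ be the supremum of $W(\mathbf p)/V(\mathbf p)$ over instances with $M$ resources, $\theta^N=D$ and $V(\mathbf p)>0$.

**THEOREM 5.2:** *For every $M$, we have $c_M(D)\to\beta$ as $D\uparrow1$. As $D\downarrow0$,*

$$c_M(D)=1+(1+o(1))D,$$

*uniformly in $M$.*

PROOF: Both upper bounds follow from Theorem 5.1. For the lower bounds, take $\mathbf p=(0,\ldots,0,1)$. By continuity, strictly positive qualities approach the same ratios.

For the first limit, fix an undiscounted instance whose ratio is arbitrarily close to $\beta$, as provided by (F1). Set $\theta=D^{1/N}$ and let $D\uparrow1$.

For the second, write $D=e^{-g}$ with $g$ large. Choose an integer $N\ge g$, and put

$$\theta=D^{1/N},\qquad\varepsilon=1/g,\qquad u=1-\varepsilon^{1/N}.$$

Let $X$ equal $1-\varepsilon$ with probability $u$, equal $1+(1-\theta)/(\theta\delta)$ with a small probability $\delta$, and equal zero otherwise. Then $z=1$. As $\delta\downarrow0$, the law of $\tilde X$ in Theorem 4.1 converges to the law with masses $1-\theta$, $\theta u$ and $\theta(1-u)$ at $1$, $1-\varepsilon$ and $0$, respectively. We compute the limiting values of $W_1$ and $V_1$ using this law.

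The probability that no $\tilde X_i$ equals one is $D$. Given this event, all are zero with probability $\varepsilon$. Hence $1-W_1\le2\varepsilon D$.

The immediate policy's deficit $e_n=1-w_{1,n}$ satisfies

$$e_0=1,\qquad e_{n+1}=\theta\big[e_n-u(e_n-\varepsilon)^+\big].$$

Since $e_n\le\theta^n$, the positive part is nonzero in at most $1+N(\ln g)/g$ steps. In each such step the bracket is at least $(1-u)e_n$. Therefore

$$1-V_1=e_N\ge D\exp\Big(-\frac{(\ln g)^2+\ln g}{g}\Big)=(1-o(1))D.$$

Thus $W_1-V_1\ge(1-o(1))D$, while $V_1\le1$. ■

## 6. CONCLUSIONS

In the exponentially discounted SSAP with i.i.d. values, postponement raises the optimal expected profit by less than 34.15%, whatever the resources. The worst case is approached when one resource carries almost all the quality and discounting is negligible. When discounting over the horizon is heavy, the worst-case relative gain is asymptotically the discount factor of the last arrival. The comparison policy is the classical one, so these guarantees require no solution of the postponement problem.

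We have not determined $c_M(D)$ at intermediate values of $D$, or the best constant for a fixed number $m\ge2$ of identical resources. The proofs also use the exponential form of the discount. They do not cover heterogeneous resources under a general discount function.

## APPENDIX A: PROOF OF LEMMA 3.1

If the thresholds at stage $n$ are nonincreasing in $m$, then $w_{m,n+1}/\theta$ lies between $w_{m,n}$ and $w_{m-1,n}$. This preserves the ordering. The recursion is monotone in the thresholds and starts from zero, which gives monotonicity in $n$. Also, $w_{1,n}\le z$ by induction, because $z=\theta E\max(X,z)$.

With $Q(\infty)=0$, the recursion can be written as

$$w_{m,n+1}=\theta\,[w_{m,n}+Q(w_{m,n})-Q(w_{m-1,n})].$$

Summing gives

$$A_{m,n+1}=\theta[A_{m,n}+Q(w_{m,n})]=\theta E\max\{A_{m,n},\ X+A_{m-1,n}\}.$$

This is the dynamic programming equation for immediate decisions, and its maximizing action is the stated threshold rule. ■

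## APPENDIX B: PROOF OF LEMMA 4.1

Write $\theta=e^{-t}$ and $\ell=(N-1)t=-\ln(1-s)<\ln2$. The trapezoidal rule overestimates the integral of a convex function, so

$$\mu\ge\int_0^{N-1}\theta^x\,dx+\frac{1+\theta^{N-1}}2\ge\frac{Ns}{\ell}.$$

Convexity of $-\ln(1-s)$ on $[0,1/2]$ gives $\ell\le(2\ln2)s$. Hence $\mu/N\ge1/(2\ln2)>0.72$. Also, since $\ell\coth(\ell/2)$ is increasing,

$$\frac{(2-s)N}{\mu}\le\frac{(2-s)\ell}{s}=\ell\coth(\ell/2)\le3\ln2<\frac{25}{12}.$$

For the variance, use $E\zeta^2=\sum_{i=1}^N(2i-1)\theta^{i-1}$. With $a=(N-\frac12)t$, summing the series gives

$$\begin{aligned}
\operatorname{Var}(\zeta/\mu)&=\frac{\theta-\theta^{2N}-(2N-1)(1-\theta)\theta^N}{(1-\theta^N)^2}\\
&=\theta^{1/2}\,\frac{\sinh a-(2N-1)\sinh(t/2)}{\cosh Nt-1}\le\frac{\sinh a-a}{\cosh Nt-1}.
\end{aligned}$$

Since $a\le Nt$, termwise comparison of the two power series bounds the last ratio by $a^3/(3N^2t^2)$. For $N\ge2$, we have $(N-\frac12)^3\le N^2(N-1)$. Therefore

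$$\operatorname{Var}(\zeta/\mu)\le\frac\ell3\le\frac{2\ln2}{3}\,s<0.463\,s.\qquad■$$

## APPENDIX C: PROOF OF LEMMA 4.2

Fix a policy with postponement. Let $\sigma$ be the round of its $m$th assignment, or $N$ if there is no such assignment. Split each assigned value as

$$X=\min(X,c_0)+\int_{c_0}^{c_1}\mathbf 1\{X>x\}\,dx+(X-c_1)^+.$$

The first terms contribute at most $(m-1+\theta^{\sigma-1})c_0$.

Every assigned job arrives by round $\sigma$, and its weight is at most the weight of its arrival round. The event $\{\sigma\ge i\}$ is independent of $X_i$. The last terms therefore contribute at most $Q(c_1)E\sum_{i\le\sigma}\theta^{i-1}$ in expectation.

The function

$$n\longmapsto(m-1+\theta^{n-1})c_0+Q(c_1)\sum_{i\le n}\theta^{i-1}$$

has increments $\theta^{n-1}[\theta Q(c_1)-(1-\theta)c_0]$. These are nonnegative by (1), since $c_0\le c_1\le z$. Thus the first and last terms together contribute at most its value at $N$, which is $(m-s)c_0+\mu Q(c_1)$.

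For each $x$, the weighted number of assigned jobs exceeding $x$ is at most the total arrival weight of the first $m$ jobs exceeding $x$, or of all such jobs if there are fewer. This total has expectation $C(1-F(x))$. Integrating over $x$ proves (6). Taking $c_0=c_1$ and minimizing gives (7). ■

## APPENDIX D: PROOF OF LEMMA 4.3

Put $v_i(j)=\theta^{i-1}A_{j,N-i}$. Then $v_0(m)=\bar V$ and $v_N=0$. For $j\ge1$, Lemma 3.1 gives

$$v_{i-1}(j)-v_i(j)=\theta^{i-1}Q(w_{j,N-i}),\qquad v_i(j)-v_i(j-1)=\theta^{i-1}w_{j,N-i}.$$

All these thresholds lie in $[0,z]$. Hence, for every $u\ge0$,

$$v_{i-1}(j)-v_i(j)+u\,[v_i(j)-v_i(j-1)]\ge\theta^{i-1}\Gamma(u).\tag{11}$$

For (a), let $J_i$ start at $m$ and decrease by one with probability $u$ in each round, until it reaches zero. Inequality (11) gives

$$Ev_{i-1}(J_{i-1})-Ev_i(J_i)\ge\theta^{i-1}\Gamma(u)P(J_{i-1}>0).$$

Sum over $i$ and use $u\sum_i\theta^{i-1}P(J_{i-1}>0)=C(u)$.

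For (b), interpolate $v_t(j)$ linearly between integer times. Since $Q(w_{j,n})\ge Q(w_{j-1,n})$, the difference $v_t(j)-v_t(j-1)$ is nonincreasing in $t$. For $i-1<t<i$ and $j\ge1$, inequality (11) therefore implies

$$-\partial_tv_t(j)+u(t,j)\,[v_t(j)-v_t(j-1)]\ge\theta^{i-1}\Gamma(u(t,j)).$$

Apply Dynkin's formula to $v_t(J_t)$ on $[0,N]$. The assertion follows because $v_t(0)=0$ and $P(\zeta>t)=\theta^{i-1}$ on this interval. ■
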